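# PERFECT NODE CLASSIFICATION FROM ADDITIVE MARGINS: A CONVEX SET-PARTITIONING PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider convex programs that classify the nodes of a graph from its edges and from node-level losses with unknown class models. We show that existing atomic-norm programs return the ideal solution only when the graph already places every node correctly, however good the features are. We then change the atoms and prove a deterministic recovery theorem in which the graph margin and the feature margin of each node are added. The margin condition is necessary up to an explicit slack. The theorem covers sparse graphs, nonconvex losses, and classes of unknown number and sizes. In a block model with exponential-family features, the new program attains the information-theoretic threshold without knowing the class models, even against a monotone adversary.

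## 1 INTRODUCTION

In transductive node classification, we observe a graph $\mathcal G=(\mathcal V,\mathcal E)$, features on its $n$ nodes, and possibly some noisy labels. The task is to find the $K$ underlying classes. Edges and features tend to mislead on different nodes, so each source should be able to correct the other.

Anonymous (n.d.), which we call the source paper, studies this question through a convex program that couples graph clustering with convex clustering. Let $n_0$ be the class size, $p_{\max}$ the worst misconnection rate, and $\rho_\infty$ the within-class diameter of the loss gradients. Its Theorem 4.5 gives the following conditions for the graph-only, node-only and joint regimes:

$$p_{\max}\le\frac1{2+aK},\qquad \rho_\infty\le\gamma n_0,\qquad (a+2)p_{\max}n_0+\mu\ell(\rho_\infty-\gamma n_0)\le n_0. \tag{1}$$

Here $\mu$ and $\gamma$ are weights, $\ell$ bounds the model space, and $a$ comes from the dual certificate.

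These conditions require every node to be adjacent to at least half of its class. They also pair the worst node of the graph with the worst node of the features. We show that a finer analysis cannot make the features rescue a node that the graph misplaces. With rank-one atoms, such a node can rotate towards a wrong class, gaining to first order in the graph term and paying only to second order in the loss.

We remove this obstacle by using atoms that relax *subsets* of nodes. Our contributions are the following.

- **A barrier.** Any recovery theorem for rank-one atoms must assume that the graph classifies every node correctly (Proposition 4.1). The new program retains every instance on which rank-one atoms succeed (Proposition 4.2).
- **Additive margins.** Under class-level and noise conditions, perfect recovery holds once the *sum* of the two margins of each node exceeds a slack. A nonnegative sum is necessary (Theorem 4.6).
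- **A sharp threshold.** On graphs of logarithmic degree, the program succeeds down to the information-theoretic limit. This includes instances on which no estimator can succeed from either source alone (Theorem 6.1).

## 2 RELATED WORK

**Convex clustering.** Panahi et al. (2017) prove recovery for sum-of-norms (SON) clustering, and we reuse their choice of subgradients in Corollary 4.7. Without a graph, our program becomes a facility-location relaxation, of the kind analyzed by Nellore & Ward (2015) and Awasthi et al. (2015). A charge for each model used also appears in the label-cost energies of Delong et al. (2012).

**Graph clustering.** Abbe & Sandon (2015) found the exact recovery threshold of the general stochastic block model. Semidefinite programs attain it for planted partitions with a known number of classes (Hajek et al., 2016; Agarwal et al., 2015; Perry & Wein, 2015). Our node thresholds and product-form multipliers follow the certificates of the last two papers. The monotonicity argument is due to Feige & Kilian (2001).

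**Covariate-assisted graph clustering.** The closest deterministic results are the source paper and Shahriari-Mehr et al. (2026). The latter evaluate the losses atom by atom and prove a joint recovery theorem for the resulting program. Propositions 4.1 and 4.2 apply to both programs.

In random models, thresholds with features are known. Abbe et al. (2022) treat two Gaussian classes by a spectral method, and Braun et al. (2022) treat $K$ equal Gaussian classes by refining a warm start. Dreveton et al. (2023) give a general Chernoff–Hellinger criterion. Asadi et al. (2026) correct its necessity direction for some feature laws and give a two-stage algorithm.

Among convex methods, Esmaeili et al. (2021) reach the threshold for two balanced classes with *known* feature likelihoods. Yan & Sarkar (2021) allow unknown class means, but their bounds are not sharp. We know of no earlier single convex program shown to reach the threshold while learning the class models.

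## 3 NODE CLASSIFICATION VIA BOOLEAN ATOMS

We represent the graph by a symmetric matrix $W$ with zero diagonal. Node $v$ has a loss $f_v:\Theta\to\mathbb R$, which encodes its features and its label if one is observed. Up to an additive constant, the source program is

$$\min\ -\tfrac12\langle W,L\rangle+\mu\sum_v f_v(\theta_v)+\mu_1\sum_{u<v}\|\theta_u-\theta_v\|\quad\text{s.t.}\quad L=\sum_t e_te_t^\top\in\mathcal B,\quad \theta_v=\sum_t e_{t,v}^2\vartheta_t. \tag{2}$$

Here $e_t\in\mathbb R^n$ and $\vartheta_t\in\Theta$, the set $\Theta$ and the losses are convex, and $\mathcal B$ consists of the matrices with entries in $[0,1]$ and unit diagonal. The source paper takes $W_{uv}=2$ on edges and $W_{uv}=-2$ on non-edges. The *lifted* program of Shahriari-Mehr et al. (2026) replaces $f_v(\theta_v)$ by $\sum_te_{t,v}^2f_v(\vartheta_t)$.

**Boolean atoms.** A subset with indicator $z\in\{0,1\}^n$ gives the matrix $zz^\top$. We use the standard semidefinite relaxation of these matrices (Lovász & Schrijver, 1991):

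$$\mathcal S:=\{X=X^\top:\ X\succeq\operatorname{diag}(X)\operatorname{diag}(X)^\top,\quad 0\le X_{uv}\le X_{uu}\ \ \forall u,v\}.$$

An atom is a pair $(X,\vartheta)\in\mathcal S\times\Theta$. We minimize over finite combinations of atoms with weights $\lambda_t\ge0$:

$$\begin{aligned}\min\quad &J:=-\tfrac12\langle W,L\rangle+\mu\sum_{t,v}\lambda_t(X_t)_{vv}f_v(\vartheta_t)+\mu_0\sum_t\lambda_t+\mu_1\sum_{u<v}\|\theta_u-\theta_v\|\\ \text{s.t.}\quad &L=\sum_t\lambda_tX_t,\qquad L_{vv}=1,\qquad \theta_v=\sum_t\lambda_t(X_t)_{vv}\vartheta_t .\end{aligned} \tag{3}$$

The problem is convex in the weights. It does not involve $K$ or the class sizes.

In the source program the atomic norm is identically $n$. In (3), the total weight $\sum_t\lambda_t$ is a fractional count of classes, and $\mu_0$ is the price of one class. When $\mu_1=0$ we drop the variables $\theta_v$, and then $\Theta$ and the losses may be arbitrary.

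## 4 PERFECT RECOVERY

We first define the ideal solution and compare the two kinds of atoms. We then introduce the noise parameters and state the main theorem.

### 4.1 Ideal Solution

Let the classes $\mathcal C_1,\dots,\mathcal C_K$, with $K\ge2$, have sizes $n_i$, and put $n_{\max}=\max_in_i$. The *ideal solution* consists of the atoms $(\mathbf 1_{\mathcal C_i}\mathbf 1_{\mathcal C_i}^\top,\theta_i^*)$, each with weight one. The models $\theta_i^*$ minimize the objective among solutions of this form, and we assume that they exist.

Write $L^*$ and $J^*$ for the partition matrix and value of the ideal solution. *Perfect recovery* means that this solution is optimal and that every optimal solution has $L=L^*$. The recovered classes can then be named by a majority vote of their training labels.

Define the graph scores

$$s_{vj}:=\sum_{u\in\mathcal C_j}W_{uv},\qquad S_{ij}:=\sum_{v\in\mathcal C_i}s_{vj}.$$

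**Proposition 4.1 (Barrier).** *Suppose the ideal solution is optimal for (2) or for its lifted version, with any losses and any weights. Then $s_{vi}\ge0\ge s_{vj}$ for all $v\in\mathcal C_i$ and $j\ne i$.*

*Proof.* Give $v$ an atom of its own, with model $\theta_i^*$. The objective changes by $s_{vi}$, so $s_{vi}\ge0$.

Next, set the $v$-th entries of $\mathbf 1_{\mathcal C_i}$ and $\mathbf 1_{\mathcal C_j}$ to $\cos t$ and $\sin t$, for small $t>0$. This is feasible and changes the graph term by $(1-\cos t)s_{vi}-s_{vj}\sin t$. Node $v$ puts weight $\sin^2t$ on $\theta_j^*$, so the other terms increase by at most $O(t^2)$. For (2) this uses convexity of $f_v$. Hence $s_{vj}\le0$. □

**Proposition 4.2 (No instance is lost).** *If the ideal solution is optimal for (2) or for its lifted version, then it is optimal for (3) with $\mu_0=0$ and the same $W,\mu,\mu_1$.*

*Proof.* Split each $\lambda_tX_t\succeq0$ into rank-one matrices, all with model $\vartheta_t$. Since $0\le L_{uv}\le L_{uu}=1$, this is feasible for the lifted program, with the same value. By Jensen's inequality, its value in (2) is no larger. All three objectives agree at the ideal solution. □

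### 4.2 Our Model

Take $\mu_1=0$ and $\mu_0>0$. The price of a class, shared among its members, sets the scales

$$r_i:=\mu_0/n_i,\qquad r:=\mu_0/n_{\max}.$$

#### 4.2.1 Graph

**Assumption 4.3 (Graph noise).** There is a symmetric matrix $B$, equal to a constant $B_{ij}$ on each block $\mathcal C_i\times\mathcal C_j$, with $B_{ii}\ge0\ge B_{ij}$ for $i\neq j$, such that

$$\|W-B\|_{\rm op}\le\sigma,\qquad \frac1{n_i}\sum_{v\in\mathcal C_i}\max_j\,(s_{vj}-n_jB_{ij})^2\le\delta^2\quad\text{for all } i.$$

Every graph satisfies this for some $\sigma$ and $\delta$. No lower bound on the density is imposed.

#### 4.2.2 Node-Specific Losses

For $v\in\mathcal C_i$, define the excess loss and its class average:

$$d_v(\theta):=\mu\big(f_v(\theta)-f_v(\theta_i^*)\big),\qquad D_i(\theta):=\frac1{n_i}\sum_{v\in\mathcal C_i}d_v(\theta)\ge0 .$$

**Assumption 4.4 (Mean-square variability).** For all $i$ and $\theta\in\Theta$,

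$$\frac1{n_i}\sum_{v\in\mathcal C_i}\ \max_{\theta'\in\{\theta,\theta_1^*,\dots,\theta_K^*\}}\big(d_v(\theta')-D_i(\theta')\big)^2\le\rho^2 .$$

**Assumption 4.5 (Refitting).** There is $\omega\ge0$ such that, for all $j$, all $\theta$ with $D_j(\theta)\le2r_j$, and all $U\subseteq\mathcal V$,

$$\sum_{v\in U}\big(d_v(\theta_j^*)-d_v(\theta)\big)\le\frac{r_j}2\,|\mathcal C_j\setminus U|+\omega\,|U\setminus\mathcal C_j| .$$

This limits what a class gains by adjusting its model after losing or acquiring members. It concerns only models that are nearly optimal for that class. Appendix B derives it from the source paper's assumptions, and Appendix C derives it for exponential families.

### 4.3 Main Result

The *joint margin* of $v\in\mathcal C_i$ against a class $j\neq i$ is

$$G_{vj}:=\underbrace{s_{vi}-s_{vj}}_{\text{graph margin}}+\underbrace{\mu\big(f_v(\theta_j^*)-f_v(\theta_i^*)\big)}_{\text{feature margin}} .$$

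**Theorem 4.6.** *Let $\mu_1=0$ and $\mu_0>0$. Suppose Assumptions 4.3–4.5 hold with*

$$5\big(\sigma+\sqrt K(\delta+\rho)\big)\le r. \tag{4}$$

1. ***Sufficiency.*** *Suppose that, for all $i\ne j$,*

$$n_iD_i(\theta)+n_jD_j(\theta)-S_{ij}\ \ge\ 9\mu_0+n_{\max}\,\omega\qquad\text{for all }\theta\in\Theta, \tag{5}$$

$$G_{vj}\ \ge\ 8r_i+\omega\qquad\text{for all }v\in\mathcal C_i. \tag{6}$$

   *Then (3) achieves perfect recovery. Moreover, every feasible solution satisfies*

$$J-J^*\ \ge\ \frac{\mu_0}{10}\ \max_{i,j}\ \frac1{n_in_j}\sum_{u\in\mathcal C_i,\,v\in\mathcal C_j}|L_{uv}-L^*_{uv}| . \tag{7}$$

2. ***Necessity.*** *If the ideal solution is optimal, then (5) holds with right-hand side $\mu_0$, and (6) holds with right-hand side $0$. This part needs neither the assumptions nor (4).*

*Proof.* See Appendix A. □

Condition (5) says that merging two classes is unprofitable. Condition (6) says that moving one node is unprofitable. The theorem turns these two elementary checks into global optimality of the relaxation. Part 2 uses only integral competitors, so it also binds the exact combinatorial problem.

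Setting $\mu=0$ gives a graph-only theorem, and setting $W=0$ gives a node-only theorem. In the joint regime, either term of $G_{vj}$ may be negative. Features can thus correct the graph at some nodes while the graph corrects the features at others. By Proposition 4.1, no such theorem holds for rank-one atoms.

**Comparison in the source parameters.** Consider the setting of (2), with $W_{uv}=\pm2$, classes of size $n_0$, differentiable losses, and $\gamma=\mu_1/\mu$. The source paper's assumptions give the following.

- Every node has at most $p_{\max}n_0$ misconnections with each class. Its missing loop counts as one.
- The $\theta_i^*$ are distinct, and $\|\theta-\theta_i^*\|\le\ell$ on $\Theta$.
- For $u,v\in\mathcal C_i$, we have $\|\nabla f_u(\theta_i^*)-\nabla f_v(\theta_i^*)\|\le\rho_\infty$.
- For each $\theta\in\Theta$, at most one $i$ has $\langle w_i,\theta-\theta_i^*\rangle\le R$, where $R\ge0$ and

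$$w_i:=\frac1{n_0}\sum_{v\in\mathcal C_i}\nabla f_v(\theta_i^*)+\gamma n_0\sum_{j\ne i}\frac{\theta_i^*-\theta_j^*}{\|\theta_i^*-\theta_j^*\|}.$$

**Corollary 4.7.** *In this setting, (3) with $\mu_0=n_0(2n_0+\mu R)/13$ achieves perfect recovery if*

$$520\,p_{\max}\,n+65\sqrt K\,\mu\ell\,(\rho_\infty-\gamma n_0)_+\ \le\ 2n_0+\mu R. \tag{8}$$

*Proof.* See Appendix B. □

Once $\mu R\ge585n$, the second and third conditions in (1) each imply (8), and (8) then allows *every* graph. As $\mu\to\infty$, it tolerates any $\rho_\infty<\gamma n_0+R/(65\sqrt K\ell)$, whereas the tolerance in (1) shrinks to $\gamma n_0$. For small $\mu$, it gives the order $p_{\max}\lesssim1/K$. The constant there is poor, but Proposition 4.2 retains any constant valid for (2).

**Remark 4.8.** The term $p_{\max}n$ in (8) is unavoidable. Split each class into $k$ equal groups, and join two nodes when they share a class or a group index. Then $p_{\max}=1/k$.

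Let $\Theta$ be the simplex in $\mathbb R^K$, let $f_v(\theta)=3R(1-\theta^{(i)})$ on $\mathcal C_i$ with $R>0$, and let $\gamma=0$. Partitioning by group index lowers the graph term by $n(p_{\max}n-n_0)$ and raises the loss by at most $3\mu Rn$. If $p_{\max}n>n_0+3\mu R$, it also uses fewer classes, so the ideal solution is optimal for neither (2) nor (3). In particular, the third condition in (1) needs an additional lower bound on $\mu R$.

## 5 COMPLEXITY ANALYSIS

Let $\Theta$ be finite and $\mu_1=0$. Since $\mathcal S$ is convex, one atom per model suffices. With $Y_\theta=\lambda_\theta X_\theta$, problem (3) has a linear objective and the constraints

$$\begin{pmatrix}\lambda_\theta&\operatorname{diag}(Y_\theta)^\top\\ \operatorname{diag}(Y_\theta)&Y_\theta\end{pmatrix}\succeq0,\qquad 0\le(Y_\theta)_{uv}\le(Y_\theta)_{uu},\qquad\sum_\theta\operatorname{diag}(Y_\theta)=\mathbf 1 .$$

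Adding $\lambda_\theta\le2n$ bounds the feasible set and keeps the ideal solution. A strictly feasible point is $\lambda_\theta=2/|\Theta|$, with $X_\theta$ the second-moment matrix of a uniform vector in $\{0,1\}^n$.

The ellipsoid method therefore reaches additive accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$ (Grötschel et al., 1988). By (7), if $\epsilon<\mu_0/(20n^2)$, rounding the entries of $L$ gives $L^*$. We make no running-time claim for a general infinite $\Theta$.

## 6 CASE STUDY

Fix $K$, a positive probability vector $\pi$, and constants $a\ge b>0$, $\kappa\ge1$ and $\ell_0>0$. Classes are drawn independently from $\pi$. Given the classes, all edges and features are independent.

- Edges appear with probability $p=a\log n/n$ within classes and $q=b\log n/n$ across classes.
- In class $i$, the feature $x_v\in\mathbb R^m$ has density $\exp(\langle\theta_i^0,x\rangle-\psi(\theta_i^0))$ with respect to a base measure with log-partition function $\psi$. The eigenvalues of $\nabla^2\psi$ lie in $[1/\kappa,\kappa]$ everywhere, and $\|\theta_i^0\|\le\ell_0\sqrt{\log n}$.

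Gaussian features correspond to $\psi(\theta)=\|\theta\|^2/2$. With $g(t)=ta+(1-t)b-a^tb^{1-t}$, the Chernoff–Hellinger exponent of Dreveton et al. (2023) is

$$\mathrm{CH}_{ij}=\max_{0\le t\le1}\Big\{\pi_ig(1-t)+\pi_jg(t)+\frac{(1-t)\psi(\theta_i^0)+t\psi(\theta_j^0)-\psi((1-t)\theta_i^0+t\theta_j^0)}{\log n}\Big\}.$$

In (3), take $W_{uv}=\log\frac pq$ on edges and $W_{uv}=\log\frac{1-p}{1-q}$ on non-edges. Take $f_v(\theta)=\psi(\theta)-\langle\theta,x_v\rangle$, and let $\Theta$ be the ball of radius $2\ell_0\sqrt{\log n}$. Set

$$\mu=1,\qquad\mu_1=0,\qquad\mu_0=u_n^{1/4}\,n\log n,\qquad\text{where } u_n:=\frac{1+m/n}{\log n}.$$

The program uses $a$, $b$, $\psi$ and $\ell_0$. It is not given $K$, $\pi$ or the $\theta_i^0$.

**Theorem 6.1.** *Let $m=o(n\log n)$.*

1. *If $\liminf\min_{i\ne j}\mathrm{CH}_{ij}>1$, then (3) achieves perfect recovery with probability tending to one. This remains true if an adversary adds edges within classes and deletes edges across classes.*
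2. *If $m=O(\log n/\log\log n)$, part 1 also holds with $\Theta$ replaced by a grid of polynomial size. Recovery then takes polynomial time.*
3. *If $\limsup\min_{i\ne j}\mathrm{CH}_{ij}<1$, every estimator fails with probability tending to one, even if it knows all parameters.*

*Proof.* See Appendix C. □

The threshold is that of earlier work. The new statements are parts 1 and 2.

As an example, take two equally likely classes, $a=1.96$, $b=0.16$, and Gaussian features with $\|\theta_1^0-\theta_2^0\|^2=6\log n$. The graph contributes $1/2$ to the exponent and the features contribute $3/4$. By part 3, neither source suffices alone. By part 1, program (3) succeeds with both.

In this example $\pi_ia<1$, so with high probability some node has no neighbor in its own class. By Proposition 4.1, both rank-one programs then fail, for every choice of losses and weights and every $W$ that is negative on non-edges.

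**Conclusion.** Rank-one atoms prevent features from correcting a node that the graph misplaces. With Boolean atoms, the two sources add at each node. The resulting deterministic theorem is accurate enough to give the sharp threshold in a sparse block model with unknown class models.

## REFERENCES

E. Abbe, J. Fan, and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics*, 2022.

E. Abbe and C. Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In *FOCS*, 2015.

N. Agarwal, A. Bandeira, K. Koiliaris, and A. Kolla. Multisection in the stochastic block model using semidefinite programming. Preprint, 2015.

Anonymous. Bounds on perfect node classification: A convex graph clustering perspective. Manuscript under review, n.d.

A. Asadi, A. Davoodi, R. Javadi, and F. Parvaresh. Exact recovery in the data block model. arXiv:2602.05852, 2026.

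P. Awasthi, A. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, and R. Ward. Relax, no need to round: Integrality of clustering formulations. In *ITCS*, 2015.

G. Braun, H. Tyagi, and C. Biernacki. An iterative clustering algorithm for the contextual stochastic block model with optimality guarantees. In *ICML*, 2022.

A. Delong, A. Osokin, H. Isack, and Y. Boykov. Fast approximate energy minimization with label costs. *International Journal of Computer Vision*, 2012.

M. Dreveton, F. Fernandes, and D. Figueiredo. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. In *NeurIPS*, 2023.

M. Esmaeili, H. Saad, and A. Nosratinia. Semidefinite programming for community detection with side information. arXiv:2105.02816, 2021.

U. Feige and J. Kilian. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 2001.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

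B. Hajek, Y. Wu, and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: Extensions. *IEEE Transactions on Information Theory*, 2016.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 2015.

L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1991.

A. Nellore and R. Ward. Recovery guarantees for exemplar-based clustering. *Information and Computation*, 2015.

A. Panahi, D. Dubhashi, F. Johansson, and C. Bhattacharyya. Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. In *ICML*, 2017.

A. Perry and A. Wein. A semidefinite program for unbalanced multisection in the stochastic block model. arXiv:1507.05605, 2015.

F. Shahriari-Mehr, J. Aliakbari, A. Graell i Amat, and A. Panahi. When graph structure provably helps classification: Non-asymptotic recovery guarantees. arXiv:2508.20231, version of 2026.

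B. Yan and P. Sarkar. Covariate regularized community detection in sparse graphs. *Journal of the American Statistical Association*, 2021.

## MATHEMATICAL NOTATION

We write $t_+=\max(t,0)$. For a vector $y$ indexed by nodes, $\operatorname{rms}_i(y)$ and $\operatorname{sd}_i(y)$ are its root mean square and standard deviation over $\mathcal C_i$. Both are seminorms. Applying a 1-Lipschitz function entrywise does not increase $\operatorname{sd}_i$. If $\xi$ is supported on $\mathcal C_i$ and sums to zero, then

$$|\xi^\top y|\le\sqrt{n_i}\,\operatorname{sd}_i(y)\,\|\xi\|. \tag{9}$$

## A PROOF OF THEOREM 4.6

### A.1 Proof Overview

Part 2 is a direct computation. Moving $v$ to class $j$, with all models fixed, changes $J$ by $G_{vj}$. Merging classes $i$ and $j$ under a model $\theta$ changes $J$ by the left-hand side of (5) minus $\mu_0$.

For part 1, we choose a multiplier for each constraint $L_{vv}=1$. This writes $J-J^*$ as a weighted sum of reduced costs of atoms. We then bound the reduced cost from below, for every model $\theta$. The bound treats the classes that $\theta$ fits well separately from the others.

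### A.2 Proof Elements

For $X\in\mathcal S$, define a linear functional $\mathbb E_X$ on polynomials in $z\in\mathbb R^n$ of degree at most two by

$$\mathbb E_X1=1,\qquad\mathbb E_Xz_v=X_{vv},\qquad\mathbb E_Xz_uz_v=X_{uv}.$$

This is the usual pseudo-expectation. We identify $z_v^2$ with $z_v$, and write $P\succeq Q$ when $\mathbb E_XP\ge\mathbb E_XQ$ for all $X\in\mathcal S$. The definition of $\mathcal S$ gives two rules.

- **(R1)** A quadratic polynomial that is nonnegative on $\mathbb R^n$ is $\succeq0$, since it is a sum of squares of affine forms.
- **(R2)** Each of $z_v$, $z_uz_v$ and $z_u(1-z_v)$ is $\succeq0$.

Put $\chi=\delta+\rho$. By (4),

$$\sigma+\chi\le r/5,\qquad K\chi^2\le r^2/25. \tag{10}$$

### A.3 Constructing the Certificate

For $v\in\mathcal C_i$, let

$$h_v=\max_j|s_{vj}-n_jB_{ij}|,\qquad h'_v=h_v+\max_j|d_v(\theta_j^*)-D_i(\theta_j^*)|.$$

Then $\operatorname{rms}_i(h)\le\delta$ and $\operatorname{rms}_i(h')\le\chi$. Consider the interval

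$$\Big[\,2r_i-s_{vi},\ \ \min_{j\ne i}\big(d_v(\theta_j^*)-s_{vj}\big)-6r_i-\omega\,\Big].$$

It is nonempty by (6). Its left end is at most $2r_i+h'_v$, because $B_{ii}\ge0$.

For the right end, (5) at $\theta=\theta_j^*$ gives $D_i(\theta_j^*)-S_{ij}/n_i\ge9r_i+\omega$. Also $|S_{ij}/n_i-n_jB_{ij}|\le\delta\le r_i$. Hence the right end is at least $2r_i-h'_v$.

The point $c_v^0$ of the interval nearest to $2r_i$ therefore satisfies $|c_v^0-2r_i|\le h'_v$. Shift $c^0$ by a constant on each class to obtain a vector $c$ with class means $2r_i$. Each shift has magnitude at most $\chi$. Set $a_v=(c_v+s_{vi})/2$. For $v\in\mathcal C_i$ and $j\ne i$, we obtain

$$\sum_{v\in\mathcal C_i}c_v=2\mu_0,\quad \operatorname{sd}_i(c)\le\chi,\quad a_v\ge r_i-\frac\chi2,\quad d_v(\theta_j^*)-s_{vj}-c_v\ge5r_i+\omega. \tag{11}$$

Define the reduced cost

$$\Phi(z,\theta):=\mu_0-\tfrac12z^\top Wz+\sum_vz_v\big(d_v(\theta)+a_v-c_v\big).$$

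Since $L_{vv}=1$, the sum $\sum_t\lambda_t\mathbb E_{X_t}\Phi(z,\vartheta_t)$ differs from $J$ by a constant on the feasible set. Since $\sum_{v\in\mathcal C_i}(a_v-c_v)=S_{ii}/2-\mu_0$, each ideal atom has reduced cost zero. Thus

$$J-J^*=\sum_t\lambda_t\,\mathbb E_{X_t}\Phi(z,\vartheta_t). \tag{12}$$

### A.4 Decomposing the Reduced Cost

Fix $\theta$, and abbreviate $d_v=d_v(\theta)$ and $\Delta_i=n_iD_i(\theta)$. Call a class *active* if it belongs to $\mathcal I=\{i:\Delta_i\le2\mu_0\}$. This set may be empty. Define

$$\bar z_i=\frac1{n_i}\sum_{v\in\mathcal C_i}z_v,\qquad\eta=1-\sum_{i\in\mathcal I}\bar z_i,\qquad\zeta=z-\sum_{i\in\mathcal I}\bar z_i\mathbf 1_{\mathcal C_i}.$$

Let $\zeta^i$ agree with $\zeta$ on $\mathcal C_i$ and vanish elsewhere, and put $N=\sum_ir_i\|\zeta^i\|^2$. Then

$$r_i\|\zeta^i\|^2=\begin{cases}\mu_0\,\bar z_i(1-\bar z_i),&i\in\mathcal I,\\ \mu_0\,\bar z_i,&i\notin\mathcal I.\end{cases} \tag{13}$$

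For $j\in\mathcal I$, define the deficits

$$e_{vj}=\begin{cases}(d_v-r_j/2)_+,&v\in\mathcal C_j,\\ (d_v(\theta_j^*)-d_v-\omega)_+,&v\notin\mathcal C_j.\end{cases}$$

Apply Assumption 4.5 to the symmetric difference of $\mathcal C_j$ and $\{v:e_{vj}>0\}$. This gives

$$\sum_{v\in\mathcal V}e_{vj}\le\Delta_j\le2\mu_0. \tag{14}$$

For $j\in\mathcal I$ and $v\in\mathcal C_i$ with $i\ne j$, (11) gives

$$\beta^j_v:=d_v-c_v-s_{vj}\ \ge\ 5r_i-e_{vj}. \tag{15}$$

We now expand $\Phi$. The graph term is

$$z^\top Wz=\sum_{i,j\in\mathcal I}S_{ij}\bar z_i\bar z_j+2\sum_{j\in\mathcal I}\bar z_j\sum_v\zeta_vs_{vj}+\zeta^\top W\zeta .$$

On an inactive class, $a_vz_v=a_v\zeta_v^2$. On an active class, $\zeta_v^2=\bar z_i(1-\bar z_i)+(1-2\bar z_i)\zeta_v$, and so

$$\sum_{v\in\mathcal C_i}a_v\zeta_v^2=(\mu_0+S_{ii}/2)\,\bar z_i(1-\bar z_i)+(1-2\bar z_i)\,a^\top\zeta^i .$$

Substitute these identities, use $2a_v-s_{vi}=c_v$, and put $H_{ij}=-S_{ij}-3\mu_0$. The result is

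$$\Phi=\mu_0\sum_{i<j\ \text{in}\ \mathcal I}\bar z_i\bar z_j+T_1+T_2+T_3+T_4, \tag{16}$$

where

$$\begin{aligned}T_1&=\sum_va_v\zeta_v^2-\tfrac12\zeta^\top W\zeta,\\ T_2&=\sum_{i\in\mathcal I}\bar z_i\big(\Delta_i+d^\top\zeta^i\big),\\ T_3&=\sum_{i<j\ \text{in}\ \mathcal I}\Big(H_{ij}\bar z_i\bar z_j+\bar z_j\langle\beta^j,\zeta^i\rangle+\bar z_i\langle\beta^i,\zeta^j\rangle\Big),\\ T_4&=\mu_0\eta^2+\eta\sum_{i\in\mathcal I}(d-c)^\top\zeta^i+\sum_{k\notin\mathcal I}\sum_{v\in\mathcal C_k}z_v\Big(d_v-c_v-\sum_{j\in\mathcal I}\bar z_js_{vj}\Big).\end{aligned}$$

### A.5 Verifying Nonnegativity

**Step 1: The spectral term.** The vector $\zeta$ sums to zero on active classes, and $B_{kl}\le0$ for $k\ne l$. By (R2),

$$\zeta^\top B\zeta\preceq\sum_{k\notin\mathcal I}n_k^2B_{kk}\bar z_k^2.$$

For $k\notin\mathcal I$, put $\xi=\zeta^k-\bar z_k\mathbf 1_{\mathcal C_k}$, so that $\|\zeta^k\|^2=\|\xi\|^2+n_k\bar z_k^2$. Then

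$$\sum_{v\in\mathcal C_k}a_v\zeta_v^2-\tfrac12n_k^2B_{kk}\bar z_k^2=\sum_va_v\xi_v^2+2\bar z_k\,a^\top\xi+\Big(r_k+\frac{S_{kk}/n_k-n_kB_{kk}}2\Big)n_k\bar z_k^2 .$$

We have $\operatorname{sd}_k(2a)\le\chi+\delta\le2\chi$. By (9), the middle term is at least $-\chi\|\zeta^k\|^2$. The other two terms sum to at least $(r_k-\chi/2)\|\zeta^k\|^2$.

On active classes we use $a_v\ge r_i-\chi/2$ directly. Finally, $\zeta^\top(W-B)\zeta\le\sigma\|\zeta\|^2$. By (R1) and (10),

$$T_1\succeq\sum_i\big(r_i-\tfrac32\chi-\tfrac12\sigma\big)\|\zeta^i\|^2\succeq\tfrac7{10}N. \tag{17}$$

**Step 2: Inside an active class.** We have

$$d^\top\zeta^i=(1-\bar z_i)\Delta_i-\sum_{v\in\mathcal C_i}(1-z_v)d_v .$$

By (R2), $\Delta_i\bar z_i(1-\bar z_i)\succeq0$ and $\bar z_i(1-z_v)d_v\preceq\frac{r_i}2\bar z_i(1-z_v)+\bar z_ie_{vi}$. Hence

$$T_2\succeq-\tfrac12N+\sum_{j\in\mathcal I}\bar z_j\Big(\Delta_j-\sum_{v\in\mathcal C_j}e_{vj}\Big). \tag{18}$$

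**Step 3: Between active classes.** For distinct $i,j\in\mathcal I$, (5) gives $H_{ij}\ge2\mu_0$. For $v\in\mathcal C_i$, put $b^j_v=\max(\beta^j_v,5r_i)$. By (15), $0\le b^j_v-\beta^j_v\le e_{vj}$. Rule (R2) gives $\bar z_j\zeta_v\preceq\bar z_j$, and therefore

$$\bar z_j\langle\beta^j,\zeta^i\rangle\succeq\bar z_j\langle b^j,\zeta^i\rangle-\bar z_j\sum_{v\in\mathcal C_i}e_{vj}.$$

Next, $\sum_{v\in\mathcal C_i}\beta_v^j=H_{ij}+\mu_0+\Delta_i$. With (14), this gives $\sum_{v\in\mathcal C_i}b^j_v\le H_{ij}+5\mu_0$. In the linear form $H_{ij}\bar z_i+\langle b^j,\zeta^i\rangle$, the coefficient of each $z_v$ with $v\in\mathcal C_i$ is thus at least $b_v^j-5r_i\ge0$.

The same holds with $i$ and $j$ exchanged. By (R2), the product of the two forms is $\succeq0$. Dividing the product by $H_{ij}$ and using (R1), we get

$$H_{ij}\bar z_i\bar z_j+\bar z_j\langle b^j,\zeta^i\rangle+\bar z_i\langle b^i,\zeta^j\rangle\succeq-\frac{\langle b^j,\zeta^i\rangle\langle b^i,\zeta^j\rangle}{H_{ij}}\succeq-\frac{\langle b^j,\zeta^i\rangle^2+\langle b^i,\zeta^j\rangle^2}{4\mu_0}.$$

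Now $\operatorname{sd}_i(b^j)\le\operatorname{sd}_i(\beta^j)\le\rho+\chi+\delta=2\chi$. By (9), $\langle b^j,\zeta^i\rangle^2\le4\chi^2n_i\|\zeta^i\|^2$. Summing over pairs and using (10) yields

$$T_3\succeq-\tfrac1{25}N-\sum_{j\in\mathcal I}\bar z_j\sum_{i\in\mathcal I\setminus\{j\}}\ \sum_{v\in\mathcal C_i}e_{vj}. \tag{19}$$

**Step 4: Inactive classes.** On each active class, let $\phi$ be $d-c$ minus its class mean. On inactive classes, let $\phi_v=\min(d_v-c_v,h_v)$.

On an inactive class $k$, the mean of $d-c$ is positive. Its negative part therefore has root mean square at most $\operatorname{sd}_k(d-c)\le\rho+\chi$. The positive part of $\phi$ there is at most $h$. It follows that $\operatorname{rms}_i(\phi)\le2\chi$ on every class.

Let $v$ lie in an inactive class and let $j\in\mathcal I$. Off-diagonal blocks of $B$ are nonpositive, so $s_{vj}\le h_v$. Together with (15), this gives $\phi_v-s_{vj}\ge-e_{vj}$. By (R2),

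$$z_v\Big(d_v-c_v-\sum_{j\in\mathcal I}\bar z_js_{vj}\Big)\succeq\eta\phi_vz_v+\sum_{j\in\mathcal I}z_v\bar z_j(\phi_v-s_{vj})\succeq\eta\phi_v\zeta_v-\sum_{j\in\mathcal I}\bar z_je_{vj}.$$

For all real $z$, Cauchy–Schwarz and (10) give

$$\mu_0\eta^2+\eta\,\phi^\top\zeta\ge-\frac{(\phi^\top\zeta)^2}{4\mu_0}\ge-\frac{K\chi^2}{\mu_0}\sum_in_i\|\zeta^i\|^2\ge-\tfrac1{25}N .$$

Therefore

$$T_4\succeq-\tfrac1{25}N-\sum_{j\in\mathcal I}\bar z_j\sum_{k\notin\mathcal I}\sum_{v\in\mathcal C_k}e_{vj}. \tag{20}$$

### A.6 Combining Conditions

Add (17)–(20). The coefficient of $N$ is $0.12$. The remaining terms sum to $\sum_{j\in\mathcal I}\bar z_j(\Delta_j-\sum_ve_{vj})$, which is $\succeq0$ by (14). Thus

$$\Phi\succeq\tfrac1{10}N+\mu_0\sum_{i<j\ \text{in}\ \mathcal I}\bar z_i\bar z_j .$$

By (13) and (R2), for every $\theta$ and all $i\neq j$, active or not,

$$\Phi\succeq\tfrac{\mu_0}{10}\,\bar z_i(1-\bar z_i)\qquad\text{and}\qquad\Phi\succeq\tfrac{\mu_0}{10}\,\bar z_i\bar z_j .$$

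Insert these bounds in (12). We have $\sum_t\lambda_t\mathbb E_{X_t}\bar z_i=1$. Also, $\sum_t\lambda_t\mathbb E_{X_t}\bar z_i\bar z_j$ is the average of $L$ on $\mathcal C_i\times\mathcal C_j$, including when $i=j$. Since $0\le L_{uv}\le1$, this proves (7), and hence perfect recovery. □

### A.7 A Monotonicity Lemma

**Lemma A.1.** *Suppose (7) holds for weights $W'$, excess losses $d'_v$, models $\theta_i^*$ and no SON term. Let $W-W'$ be nonnegative within classes and nonpositive across classes. Let $(g_v)$ be a subgradient of the SON term at the ideal solution. Suppose that*

$$\mu\big(f_v(\theta)-f_v(\theta_i^*)\big)+\mu_1\langle g_v,\theta-\theta_i^*\rangle\ge d'_v(\theta)\qquad\text{for all }v\in\mathcal C_i,\ \theta\in\Theta .$$

*Then (7) holds for $(W,f,\mu_1)$, with the same $\mu_0$.*

*Proof.* Since $0\le L_{uv}\le1$, we have $\langle W-W',L^*-L\rangle\ge0$. Bound the SON term below by its linearization, and use $\theta_v-\theta_i^*=\sum_t\lambda_t(X_t)_{vv}(\vartheta_t-\theta_i^*)$. This shows that $J-J^*$ is at least the corresponding gap for $(W',d')$. □

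## B PROOF OF COROLLARY 4.7

**Step 1: Linearization.** For $u,v\in\mathcal C_i$, take

$$g_{vu}=\frac{\nabla f_u(\theta_i^*)-\nabla f_v(\theta_i^*)}{\max(\rho_\infty,\gamma n_0)},$$

or zero if the denominator vanishes. For $v\in\mathcal C_i$ and $u\in\mathcal C_j$ with $j\neq i$, let $g_{vu}$ be the unit vector along $\theta_i^*-\theta_j^*$.

Then $g_v=\sum_ug_{vu}$ defines a subgradient of the SON term, and $\nabla f_v(\theta_i^*)+\gamma g_v=w_i+\tau_v$. The vectors $\tau_v$ sum to zero on each class and have norm at most $(\rho_\infty-\gamma n_0)_+$.

By convexity and Lemma A.1, it suffices to apply Theorem 4.6 to

$$d_v(\theta)=D_i(\theta)+\mu\langle\tau_v,\theta-\theta_i^*\rangle,\qquad D_i(\theta)=\mu\min\big(R,\langle w_i,\theta-\theta_i^*\rangle\big).$$

Optimality of the $\theta_i^*$ gives $D_i\ge0$. Separability gives $D_i+D_j\ge\mu R$ for $i\ne j$, and so $D_i(\theta_j^*)=\mu R$.

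**Step 2: Noise.** Take $B_{ii}=2$ and $B_{ij}=-2$. Row sums give $\sigma=4p_{\max}n$ and $\delta=4p_{\max}n_0$. We may take $\rho=\mu\ell(\rho_\infty-\gamma n_0)_+$, which bounds every $|d_v-D_i|$. Since $13r=2n_0+\mu R$, condition (8) reads $8p_{\max}n+\sqrt K\rho\le r/5$. This implies (4).

**Step 3: Refitting.** Let $D_j(\theta)\le2r$. For $v\in\mathcal C_i$ with $i\ne j$,

$$d_v(\theta_j^*)-d_v(\theta)\le\mu R-D_i(\theta)+2\rho\le D_j(\theta)+2\rho\le3r.$$

Since the $\tau_v$ sum to zero on $\mathcal C_j$, we also have $-\sum_{v\in U\cap\mathcal C_j}d_v(\theta)\le\rho\,|\mathcal C_j\setminus U|$. So Assumption 4.5 holds with $\omega=3r$.

**Step 4: Margins.** The left-hand side of (5) is at least $n_0(\mu R+2n_0-4p_{\max}n_0)\ge12rn_0$. Also $G_{vj}\ge4n_0-8p_{\max}n_0+\mu R-\rho\ge11r$. These are (5) and (6). □

## C PROOF OF THEOREM 6.1

Condition on the classes, with $n_i=(\pi_i+o(1))n$. The estimates below hold with probability tending to one. Constants may depend on $K,\pi,a,b,\kappa,\ell_0$. Note that $r_i\asymp r\asymp u_n^{1/4}\log n=o(\log n)$.

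We prove parts 1 and 2 together. For part 2, use the points of $m^{-1/2}\mathbb Z^m$ in the ball. Rounding towards zero shows that they form a 1-net. A volume comparison bounds their number by $O(\sqrt{\log n})^m=n^{O(1)}$. Section 5 then gives the running time, and Lemma A.1 handles the adversary.

### C.1 Noise Parameters

We use Theorem 5.2 of Lei & Rinaldo (2015). For a graph with independent edges, edge probabilities at most $\bar d/n$, and $\bar d\ge c\log n$, it gives $\|A-\mathbb EA\|_{\rm op}=O(\sqrt{\bar d})$ with probability tending to one.

Take $B_{ii}=\mathrm{KL}(p\|q)$ and $B_{ij}=-\mathrm{KL}(q\|p)$, the Bernoulli divergences. These are the off-diagonal means of $W$, so $\sigma=O(\sqrt{\log n})$. Since $\sum_j\|(W-B)\mathbf 1_{\mathcal C_j}\|^2\le\sigma^2n$, we also have $\delta=O(\sqrt{\log n})$.

For $v\in\mathcal C_i$, let $\varepsilon_v=x_v-\nabla\psi(\theta_i^0)$. Then $\mathbb Ee^{\langle u,\varepsilon_v\rangle}\le e^{\kappa\|u\|^2/2}$. A union bound over $1/4$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^m$ shows that the matrix with rows $\varepsilon_v$ has squared operator norm at most $n\nu$, where $\nu\asymp1+m/n$. Centering within classes does not increase this norm. Our choice of $\mu_0$ gives

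$$\nu+\sqrt{\nu\log n}=o(r).$$

Let $\bar x_i$ be the class mean. Since $d_v(\theta)-D_i(\theta)=-\langle x_v-\bar x_i,\theta-\theta_i^*\rangle$, we get $\rho=O(\sqrt{\nu\log n})$. Hence (4) holds.

### C.2 Fitted Models and Refitting

Let $\hat\theta_i$ minimize $F_i(\theta)=\psi(\theta)-\langle\theta,\bar x_i\rangle$ over $\mathbb R^m$. Strong convexity gives $\|\hat\theta_i-\theta_i^0\|=O(\sqrt\nu)$, so $\hat\theta_i$ lies in the ball.

For the ball, $\theta_i^*=\hat\theta_i$. For the grid, $F_i(\theta_i^*)\le F_i(\hat\theta_i)+\kappa/2$, and thus $\|\theta_i^*-\hat\theta_i\|\le\kappa$. Consequently,

$$D_i(\theta)\ge\|\theta-\theta_i^*\|^2/(4\kappa), \tag{21}$$

except possibly on the grid when $\|\theta-\theta_i^*\|<4\kappa$. In the grid case $m=O(\log n)$, so we also have $\max_v\|\varepsilon_v\|=O(\sqrt{\log n})$.

Let $D_j(\theta)\le2r_j$ and $h=\theta-\theta_j^*$, so that $\|h\|=O(\sqrt r)$. For $v\in\mathcal C_i$,

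$$f_v(\theta_j^*)-f_v(\theta)=F_i(\theta_j^*)-F_i(\theta)+y_v,\qquad y_v:=\langle x_v-\bar x_i,h\rangle .$$

Each $F_i$ is $O(\sqrt{\log n})$-Lipschitz on the ball, and $y$ sums to zero on $\mathcal C_j$. The sum in Assumption 4.5 is therefore at most

$$O(\sqrt{r\log n})\,|U\setminus\mathcal C_j|+\Big[\sum_{v\in U\triangle\mathcal C_j}|y_v|-|U\cap\mathcal C_j|\,D_j(\theta)\Big].$$

Put $k=|U\triangle\mathcal C_j|$. When (21) holds, the sum of the $|y_v|$ in the bracket is at most $\sqrt{4\kappa n\nu D_j(\theta)k}$. There are three cases.

- If (21) holds and $k\le n_j/2$, the bracket is at most $\max_{D\ge0}\big(\sqrt{4\kappa n\nu Dk}-n_jD/2\big)=O(\nu)k$.
- If (21) holds and $k>n_j/2$, the bracket is at most $O(\sqrt{\nu r})k$.
- If (21) fails, we are on the grid with $\|h\|<4\kappa$, and the bracket is at most $O(\sqrt{\log n})k$.

Each bound is $o(r)k$. So Assumption 4.5 holds with $\omega=O(\sqrt{r\log n})=o(\log n)$.

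### C.3 Merging Costs and Margins

If $a>b$, then $-S_{ij}\ge n_in_j\mathrm{KL}(q\|p)-\sigma n=\Omega(n\log n)$. If $a=b$, then $W=0$, and $\mathrm{CH}_{ij}>1$ forces $\|\theta_i^0-\theta_j^0\|^2\ge8\log n/\kappa$. In that case (21) gives $D_i+D_j=\Omega(\log n)$ on $\Theta$. The right-hand side of (5) is $o(n\log n)$, so (5) holds in both cases.

Let $G^0_{vj}$ be the joint margin computed with the true models $\theta^0_i,\theta^0_j$. It is the log-likelihood ratio of class $i$ against class $j$ for node $v$, given all other classes. By independence,

$$\min_{0\le t\le1}\mathbb Ee^{-tG^0_{vj}}=n^{-\mathrm{CH}_{ij}+o(1)}. \tag{22}$$

Markov's inequality and a union bound give $\min_{v,j}G^0_{vj}\ge c\log n$ for some fixed $c>0$. To obtain (6), it remains to show that $f_v(\theta_j^*)-f_v(\theta_j^0)=o(\log n)$ uniformly in $v$ and $j$.

The function $f_v(\theta)+\langle\varepsilon_v,\theta\rangle$ is $O(\sqrt{\log n})$-Lipschitz on the ball. Hence

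$$|f_v(\hat\theta_j)-f_v(\theta_j^0)|\le O(\sqrt{\nu\log n})+|\langle\varepsilon_v,\hat\theta_j-\theta_j^0\rangle| .$$

Let $\hat\theta_j^{(v)}$ be $\hat\theta_j$ computed with $\varepsilon_v$ replaced by zero. It is independent of $\varepsilon_v$ and lies within $\kappa\|\varepsilon_v\|/n_j$ of $\hat\theta_j$. A sub-Gaussian union bound, together with $\|\varepsilon_v\|^2\le n\nu$, gives

$$|\langle\varepsilon_v,\hat\theta_j-\theta_j^0\rangle|\le2\sqrt{\kappa\log n}\,\|\hat\theta_j^{(v)}-\theta_j^0\|+\kappa\|\varepsilon_v\|^2/n_j=O(\sqrt{\nu\log n}+\nu).$$

On the grid, passing from $\hat\theta_j$ to $\theta_j^*$ changes $f_v$ by a further $O(\sqrt{\log n})$. All these errors are $o(\log n)$, so (6) holds. Theorem 4.6 now proves parts 1 and 2.

### C.4 The Converse

This is the standard change-of-measure argument. We include it because the Chernoff–Hellinger criterion is not necessary for every feature law (Asadi et al., 2026).

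Passing to subsequences, fix $i\ne j$ and $\alpha\in(0,1/3)$ with $\mathrm{CH}_{ij}\le1-3\alpha$. Choose $U\subset\mathcal C_i$ of size $\lfloor n^{1-\alpha}\rfloor$. For $v\in U$, let $G'_v$ be $G^0_{vj}$ with the pairs inside $U$ omitted. These variables are i.i.d. and independent of the edges inside $U$.

The function $\Lambda(t)=\log\mathbb Ee^{-tG'_v}$ is convex and vanishes at $0$ and $1$. It therefore has a minimizer $t^*\in[0,1]$ with $\Lambda'(t^*)=0$. As in (22), $\Lambda(t^*)=-(\mathrm{CH}_{ij}+o(1))\log n$. The edge terms and the bound on $\nabla^2\psi$ give $\Lambda''=O(\log n)$ on $[0,1]$.

Under the law tilted by $e^{-t^*G'_v}$, the variable $G'_v$ thus has mean zero and variance $O(\log n)$. By Chebyshev's inequality, for a constant $C$ and large $n$,

$$\mathbb P\big(|G'_v|\le C\sqrt{\log n}\big)\ge\tfrac12e^{\Lambda(t^*)-C\sqrt{\log n}}\ge n^{-1+2\alpha}.$$

With high probability, at least $n^\alpha/2$ nodes of $U$ satisfy this event. Each has a neighbor in $U$ with probability $o(1)$. By Markov's inequality, at least $n^\alpha/4$ of them have none, and for these $G^0_{vj}=G'_v+o(1)$.

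Moving any one such node to class $j$ changes the posterior probability of the labeling by a factor $n^{o(1)}$. With high probability, the true labeling therefore has posterior probability at most $n^{-\alpha/2}$. The probability that this happens and a given estimator outputs the true labeling is at most $n^{-\alpha/2}$. A union bound over the $K!$ relabelings proves part 3. □
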